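# An Upper Bound on Differential Entropy Without Simultaneous Coverage

Claude

*Autonomous unpublished manuscript*

*Abstract*— The string-tightening bound of DeStefano and Learned-Miller is the largest entropy of a distribution function that passes between a pair of pegs at each order statistic. The pegs are placed so that the true distribution function probably passes between all of them at once. This is shown to be asymptotically unnecessary. Pegs that each fail with probability $\alpha$ give a bound whose error probability, maximized over all distributions on an interval, tends to $\alpha$ once $c(\log n)/n$ is added. The critical value of $c$ is found as an explicit series, and is about $0.092$ at 95% confidence. Below it the error probability tends to one. No peg can be moved inward, whatever is added.

## I. INTRODUCTION

The differential entropy of a distribution $F$ on $[0,1]$ with density $f$ is

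$$H(F)=-\int_0^1 f(x)\log f(x)\,dx. \qquad (1)$$

We put $H(F)=-\infty$ if there is no density. Logarithms are natural.

DeStefano and Learned-Miller [1] bound $H(F)$ from a sample. They place pegs above and below the empirical distribution function, pull a string tight between them, and report its entropy. This is an instance of Donoho's neighborhood procedure [2], and it is correct whenever $F$ passes between all the pegs. The pegs in [1] therefore come from a simultaneous confidence band: either the Dvoretzky–Kiefer–Wolfowitz (DKW) band, or beta quantiles at a common, very small error level. In the example there, intervals of level $0.999$ yield confidence $0.97$.

However, the bound can be correct even when $F$ misses some pegs. How close together may the pegs be? In this paper we show that each peg has to be reliable on its own, and that asymptotically no allowance for their number is needed. The true distribution function then misses some peg with probability tending to one, but the damage to the entropy is only of order $(\log n)/n$, with a constant that we determine. Simultaneous bands must trade width in one place against width in another. For the entropy bound there is no such trade, and one set of pegs is best to first order at every bounded density.

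The closest precedent we know is the Stringer bound of auditing. It combines marginal beta quantiles to bound a mean, and is asymptotically conservative at a fixed distribution [3], [4]. Entropy is nonlinear, our statement is uniform over all distributions, and without the added term it is false.

The constant comes from the energy of a taut string around Brownian motion, a subject begun by Lifshits and Setterqvist [5]. Lifshits and Podchishchailov [6] evaluated the energy for a tube of fixed width, and the same constant governs certain tubes of growing width [7]. We need the scale-invariant tube of half-width $z\sqrt s$ at time $s$. To our knowledge its energy has not been computed before.

## II. THE BOUND

Let $y_1\le\dots\le y_n$ be the order statistics of an independent sample from $F$. An upper bound cannot fail when $H(F)=-\infty$, so we assume that $F$ has a density and finite entropy. Then $U_i=F(y_i)$ are uniform order statistics, and $U_i$ has the $\mathrm{Beta}(i,n+1-i)$ law.

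Throughout, $\alpha\in(0,1/2)$ is the error level.[^1] We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put

$$z=\Phi^{-1}(1-\alpha),\qquad v(t)=\sqrt{t(1-t)}.$$

[^1]: In [1] the same letter denotes the confidence level.

### A. Pegs

A *peg system* is a list of nonrandom numbers $0\le l_i\le u_i\le1$. A distribution function $G$ on $[0,1]$ is *feasible* if $l_i\le G(y_i)\le u_i$ for all $i$. Let $H_M$ be the largest entropy of a feasible $G$, or $-\infty$ if there is none. By Jensen's inequality it suffices to consider $G$ that are linear between order statistics [1, Lemma 1]. For a *slack* $\delta\ge0$, define the worst-case error probability

$$\mathrm{err}(\delta)=\sup_F P_F\big(H(F)>H_M+\delta\big). \qquad (2)$$

No slack can make up for one unreliable peg.

*Theorem 1:* For every $n$, every peg system and every finite $\delta$,

$$\mathrm{err}(\delta)\ge\max_i\,\max\{P(U_i<l_i),\,P(U_i>u_i)\}.$$

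*Proof:* Let $0<t<l_i$. Let $F$ spread mass $t$ uniformly on $[0,b]$ and the rest uniformly on $[b,1]$, so that $H(F)\ge t\log b+\log(1-b)$. If $U_i<t$, then $y_i<b$. Every feasible $G$ then has $G(b)\ge l_i$, and hence $H(G)\le\log2+l_i\log b$. For small $b$ this is less than $H(F)-\delta$. Thus $\mathrm{err}(\delta)\ge P(U_i<t)$, and we let $t\uparrow l_i$. Reflecting the interval gives the claim for $u_i$. ∎

### B. Marginal pegs

Let $l_i^\alpha$ and $u_i^\alpha$ be the $\alpha$ and $1-\alpha$ quantiles of $U_i$. By Theorem 1, error at most $\alpha$ requires $l_i\le l_i^\alpha$ and $u_i\ge u_i^\alpha$.

Fix integers $m=m_n\to\infty$ with $\log m=o(\log n)$. They may grow as slowly as we like. The *marginal pegs* are $l_i^\alpha,u_i^\alpha$ for $m\le i\le n-m$, with no constraint at the remaining indices. We call the resulting entropy $H_M^\alpha$.

For $j\ge0$ let

$$M_j(x)=\int_0^\infty\mu^je^{\mu x-\mu^2/2}\,d\mu,\qquad \rho_j=(-1)^j\frac{M_j(-z)}{M_j(z)},$$

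and define

$$\kappa(z)=2\sum_{j=0}^\infty\frac{\rho_j}{1-\rho_j}. \qquad (3)$$

We have $|\rho_j|<1$. Since $e^{-z\mu}\le C\mu^{-4}$, for $j\ge4$ we also have

$$|\rho_j|\le C\,\frac{M_{j-4}(0)}{M_j(0)}=\frac{C}{(j-1)(j-3)},$$

locally uniformly in $z>0$. So the series converges absolutely and $\kappa$ is continuous. Lemma 7 will show that it is positive.

*Theorem 2:* For the marginal pegs and $c\ge0$,

$$\lim_{n\to\infty}\mathrm{err}\Big(\frac{c\log n}{n}\Big)=\begin{cases}\alpha,&c>\kappa(z),\\ 1,&c<\kappa(z).\end{cases}$$

Summing (3) gives $\kappa\approx0.092$ for $\alpha=0.05$ and $\kappa\approx0.018$ for $\alpha=0.01$. Thus $H_M^{0.05}+(\log n)/(10n)$ is an asymptotic 95% upper bound, uniformly over all distributions. The proof is completed in Section IV.

### C. Reduction to a uniform sample

Put $\ell(t)=-\log f(F^{-1}(t))$. Then $\ell$ is integrable and $H(F)=\int_0^1\ell$. We will look for feasible functions of the form $S\circ F$.

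*Lemma 1:* If $S$ is a Lipschitz distribution function on $[0,1]$, then

$$H(S\circ F)-H(F)=H(S)+\int_0^1\ell\,(S'-1)\,dt. \qquad (4)$$

*Proof:* The density of $S\circ F$ is $S'(F(x))f(x)$. Insert it in (1) and substitute $x=F^{-1}(t)$. ∎

Let $\Gamma_n$ be the empirical distribution function of the $U_i$. We use the weighted approximation of [8], [9]: the uniform sample and a Brownian bridge $B=B_n$ can be defined on one probability space so that

$$\sup_{1/n\le t\le1-1/n}\big(nv(t)^2\big)^{1/8}\,\frac{|\sqrt n(\Gamma_n(t)-t)-B(t)|}{v(t)}=O_P(1). \qquad (5)$$

We work on this space, with $y_i=F^{-1}(U_i)$. Write $I_\tau=[\tau,1-\tau]$.

*Lemma 2:* Fix $\eta\in(0,z)$ and use the marginal pegs. There are events, not depending on $F$ and of probability tending to one, on which the following hold for every continuous distribution function $S(t)=t+k(t)/\sqrt n$ on $[0,1]$.

(a) If $|k-B|\le(z-\eta)v$ on $I_{m/(2n)}$, then $S\circ F$ is feasible.

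(b) If $S\circ F$ is feasible, then $|k-B|\le(z+\eta)v$ on $I_{2m/n}$.

*Proof:* Write $U_i$ as a ratio of sums of exponential variables. By the strong law, $U_i/(i/n)$ and $(1-U_i)/(1-i/n)$ tend to one in probability, uniformly over $m\le i\le n-m$. By the central limit theorem, uniformly over the same range,

$$l_i^\alpha,\ u_i^\alpha=\frac in\mp(z+o(1))\frac{v(i/n)}{\sqrt n}.$$

By (5), $k-B=\sqrt n(S-\Gamma_n)+o_P(1)\,v$ uniformly on $I_{m/(2n)}$, with an error that does not involve $S$. Evaluating at $t=U_i$ gives (a).

For (b), with probability tending to one each $t\in I_{2m/n}$ lies in some $[U_i,U_{i+1})$ with $m\le i<n-m$. There $\Gamma_n(t)=i/n$ and $l_i^\alpha\le S(t)\le u_{i+1}^\alpha$. It remains to note that $v(t)/v(i/n)\to1$ and $1/n=o(v(t)/\sqrt n)$ uniformly. ∎

## III. THE STRING AROUND A BROWNIAN BRIDGE

Let $\mathcal H$ be the Hilbert space of absolutely continuous $h$ on $[0,1]$ with $h(0)=h(1)=0$ and finite *energy* $\|h\|^2=\int h'^2$. The Cauchy–Schwarz and Hardy inequalities give

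$$|h(t)|\le v(t)\|h\|,\qquad \int_0^1h^2v^{-4}\,dt\le16\|h\|^2. \qquad (6)$$

Fix $\tau\in(0,1/4)$ and a nonrandom, positive, continuous function $r$ on $I_\tau$. The *string* $h_r=h_r[B]$ is the element of least norm in the nonempty closed convex set

$$\{k\in\mathcal H:\ |k-B|\le r\text{ on }I_\tau\}.$$

Every $k$ in this set satisfies

$$\langle h_r,k-h_r\rangle\ge0. \qquad (7)$$

Call $t\in I_\tau$ an *upper contact* if $h_r(t)=B(t)+r(t)$, and a *lower contact* if $h_r(t)=B(t)-r(t)$. Testing (7) with small bumps shows that $h_r$ is concave away from the upper contacts and convex away from the lower ones, as in [1, Lemma 2]. In particular it is linear on $[0,\tau]$ and $[1-\tau,1]$.

The two contact sets are compact and disjoint, so $h_r'$ is piecewise monotone. Up to finitely many points, therefore, $\{h_r'>\lambda\}$ is a finite union of maximal intervals. *Each begins at $0$ or an upper contact, and ends at $1$ or a lower contact.*

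*Lemma 3:* We have $h_r[-B]=-h_r[B]$, and $\|h_r[B+g]-h_r[B]\|\le\|g\|$ for $g\in\mathcal H$. Consequently the variance of $\|h_r\|$ is at most one, and for nonrandom $g$ with $\|g\|\le1$,

$$P(\langle g,h_r\rangle<-x)\le1-\Phi(x),\qquad x\ge0. \qquad (8)$$

*Proof:* Oddness follows from uniqueness. Let $h=h_r[B]$ and $\tilde h=h_r[B+g]$. By (7),

$$\langle h,\tilde h-g-h\rangle\ge0,\qquad\langle\tilde h,h+g-\tilde h\rangle\ge0.$$

Adding gives $\|\tilde h-h\|^2\le\langle\tilde h-h,g\rangle$, which proves the Lipschitz bound.

We now use the Gaussian isoperimetric inequality [10]. A measurable function of $B$ that is 1-Lipschitz along $\mathcal H$ deviates from a median by more than $x$, in a given direction, with probability at most $1-\Phi(x)$. Apply this to $\|h_r\|$, and to $\langle g,h_r\rangle$, which has median zero by oddness. ∎

*Lemma 4:* If $\eta v\le r\le v/\eta$ for some $\eta\in(0,1]$, then

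$$E\,h_r'(t)^2\le C/v(t)^2\quad(0<t<1),\qquad E\,\|h_r'\|_\infty^2\le C/\tau,$$

where $C$ depends only on $\eta$.

*Proof:* Take $t_0\in I_\tau$, and put $v_0=v(t_0)$, $d=v_0^2/2$ and $D=[t_0-d,t_0+d]\subset(0,1)$. On $D$ we have $v_0/2\le v\le2v_0$. By Brownian scaling,

$$N=1+\sup_D\frac{|B|}{v_0}+\sup_{s\ne t\in D}\frac{|B(s)-B(t)|}{v_0(|s-t|/d)^{1/3}}$$

has every moment bounded uniformly in $t_0$. On $D$ we have $|h_r|\le(N+2/\eta)v_0$, by the constraint inside $I_\tau$ and by linearity outside it.

Let $d_1=(d/2)(\eta/N)^3$ and $\lambda>0$. Suppose that a maximal interval $(a,b)$ of $\{h_r'>\lambda\}$ meets the middle half of $D$. If $b-a\le d_1$, then $a$ and $b$ are contacts in $D$, and

$$0<h_r(b)-h_r(a)=B(b)-B(a)-r(a)-r(b)\le0,$$

a contradiction. So $(a,b)\cap D$ has length at least $d_1$, and $\lambda d_1\le2(N+2/\eta)v_0$. Negative slopes are treated in the same way. Hence $|h_r'|\le CN^4/v_0$ on the middle half of $D$.

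The first bound follows, since the slope is constant on $[0,\tau]$ and on $[1-\tau,1]$. For the second, cover $I_\tau$ by such middle halves, with $v_0^2$ growing geometrically from each end, and sum. ∎

The next lemma shows that making room inside the tube for any one function of bounded energy costs very little.

*Lemma 5:* Let $\zeta,\eta>0$, let $g$ be nonrandom with $\|g\|\le1$, and put $r=(\zeta+\eta)v-\zeta|g|$. Then

$$E\big(\|h_r\|-\|h_{\zeta v}\|\big)_+^2\le C,$$

where $C$ depends only on $\zeta$ and $\eta$.

*Proof:* By (6), $\chi=|g|/v$ takes values in $[0,1]$. The function $k=(1-\chi)h_{\zeta v}+\chi h_{\eta v}$ therefore satisfies $|k-B|\le r$ on $I_\tau$, and it suffices to bound $E\|k-h_{\zeta v}\|^2$.

Write $k-h_{\zeta v}=|g|\xi$ with $\xi=(h_{\eta v}-h_{\zeta v})/v$. We have $|\xi|\le\zeta+\eta$ on $I_\tau$. The same holds outside $I_\tau$, where the strings are linear and $v$ is concave. Since $|v'|\le1/(2v)$,

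$$\big|(|g|\xi)'\big|\le(\zeta+\eta)\Big(|g'|+\frac{|g|}{2v^2}\Big)+\frac{|g|}{v}\,|h_{\eta v}'-h_{\zeta v}'|.$$

Square, integrate and take expectations. Lemma 4 bounds the result by $C\int(g'^2+g^2v^{-4})$, and (6) finishes the proof. ∎

### A. Energy

For $\lambda\ge0$, consider Brownian motion with drift $-\lambda$ started from $x$ at time $s>0$. Let $\psi_\lambda(s,x)$ be the probability that it leaves the parabola $\{(s,x):|x|<z\sqrt s\}$ through the upper side. By standard parabolic regularity, $\psi=\psi_\lambda$ is smooth up to the two sides, and

$$\psi_s+\tfrac12\psi_{xx}-\lambda\psi_x=0,\qquad\psi(s,-z\sqrt s)=0,\qquad\psi(s,z\sqrt s)=1. \qquad (9)$$

Scaling gives $\psi_\lambda(s,x)=\psi_{\lambda\sqrt s}(1,x/\sqrt s)$. Put $p(\lambda)=\partial_x\psi_\lambda(1,-z)$.

Let $E_y$ refer to a driftless motion $\omega$ with $\omega(1)=y$. Let $\Theta$ be its exit time, which is almost surely finite, and let "up" be the event of exit through the upper side. Girsanov's formula gives

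$$\psi_\lambda(1,y)=E_y\big[e^{-\lambda(z\sqrt\Theta-y)-\lambda^2(\Theta-1)/2};\ \text{up}\big]\le e^{-\lambda(z-y)}\psi_0(1,y). \qquad (10)$$

In particular $p$ is integrable.

As in [6], we decompose the energy according to the slope. Each slope contributes a truncated variation, which can be read off from a reflected process [11].

*Lemma 6:* For each $z>0$, as $\tau\to0$,

$$\frac{\|h_{zv}\|^2}{\log(1/\tau)}\to4\int_0^\infty p(\lambda)\,d\lambda\quad\text{in probability.}$$

*Proof:* By the variance bound in Lemma 3, it suffices to prove convergence of the mean.

The map $h\mapsto(1+s)h(s/(1+s))$ preserves energy, takes $B$ to a Brownian motion $W$, and takes $v$ to $\sqrt s$. After rescaling, $\|h_{zv}\|^2$ has the law of $\int_0^\infty k'^2$, where $k$ has least energy subject to

$$k(0)=0,\qquad|k(s)-W(s)|\le z\sqrt s\ \text{ on }[1,T],\qquad T=(1-\tau)^2/\tau^2.$$

This $k$ is linear on $[0,1]$, is constant after $T$, and has the contact structure described above. Put $V_\lambda=\int_1^T(k'-\lambda)_+\,ds$. Since $|k(1)|\le|W(1)|+z$, symmetry gives

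$$E\|h_{zv}\|^2=4\int_0^\infty EV_\lambda\,d\lambda+O(1). \qquad (11)$$

Fix $\lambda>0$ and reflect $W(s)-\lambda s$ inside the parabola, starting on the lower side:

$$dX=dW-\lambda\,ds+dL-dR,\qquad X(1)=-z,\qquad|X(s)|\le z\sqrt s.$$

Here $L$ and $R$ are continuous and nondecreasing, start at zero, and increase only on the lower and upper side respectively. We claim that

$$R(T)\le V_\lambda\le R(T)+2z\,\mathbf 1\{k(1)>\lambda\}. \qquad (12)$$

To see this, let

$$\Delta(a,b)=W(b)-W(a)-\lambda(b-a)-z\sqrt a-z\sqrt b,$$

and let $V^*$ be the supremum of $\sum\Delta(a_i,b_i)$ over finite families of disjoint intervals in $[1,T]$. Both $R(b)-R(a)$ and $\int_a^b(k'-\lambda)$ are at least $\Delta(a,b)$. So $V^*\le R(T)$ and $V^*\le V_\lambda$.

Only finitely many excursions of $X$ from the lower side reach the upper side by time $T$. For each of them, let $a$ be its start and $b$ its last visit to the upper side up to time $T$. Then $R(b)-R(a)=\Delta(a,b)$, and these intervals carry all the increase of $R$. Hence $R(T)=V^*$.

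Likewise $\int_a^b(k'-\lambda)=\Delta(a,b)$ on each maximal interval of $\{k'>\lambda\}$, except one that begins at $0$. Such an interval exists only if $k(1)>\lambda$, and it contributes at most $\Delta(1,b)+2z$ to $V_\lambda$. This proves (12). We may therefore replace $V_\lambda$ by $R(T)$ in (11).

Now let $\Psi(s,x)=\int_{-z\sqrt s}^x\psi_\lambda(s,y)\,dy$. By (9) and scaling,

$$\Psi_s+\tfrac12\Psi_{xx}-\lambda\Psi_x=\frac{p(\lambda\sqrt s)}{2\sqrt s}.$$

Since $\Psi_x$ is $0$ on the lower side and $1$ on the upper side, Itô's formula yields

$$ER(T)=\int_1^T\frac{p(\lambda\sqrt s)}{2\sqrt s}\,ds-E\Psi(T,X(T)). \qquad (13)$$

The first term integrates over $\lambda$ to $\frac12\log T\int_0^\infty p$.

For the second term, (10) gives $0\le\Psi(T,x)\le2z\sqrt T\,e^{-\lambda(z\sqrt T-x)}$. If $X(T)>0$, then $L$ is constant after the last zero of $X$. So in all cases

$$X(T)\le\sup_{1\le s\le T}\big[W(T)-W(s)-\lambda(T-s)\big].$$

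The right side is stochastically smaller than an exponential variable of rate $2\lambda$, so $Ee^{\lambda X(T)}\le2$. Thus $E\Psi(T,X(T))\le4z\sqrt Te^{-\lambda z\sqrt T}$, whose integral over $\lambda$ is $4$. We conclude that $E\|h_{zv}\|^2=2\log T\int_0^\infty p+O(1)$. Finally, $\log T\sim2\log(1/\tau)$. ∎

To evaluate the integral we use the martingales that Shepp [12] applied to square-root boundaries.

*Lemma 7:* $2\int_0^\infty p(\lambda)\,d\lambda=\kappa(z)>0$.

*Proof:* Put $\gamma=\Theta^{-1/2}\in(0,1]$. Substituting $\lambda=\mu\gamma$ in (10) gives

$$\int_0^\infty\psi_\lambda(1,y)\,d\lambda=E_y[\gamma J(\gamma,y);\ \text{up}],\qquad J(\gamma,y)=\int_0^\infty e^{-\mu(z-y\gamma)-\mu^2(1-\gamma^2)/2}\,d\mu. \qquad (14)$$

The function $J$ is positive and continuous on $[0,1]\times[-z,0]$.

The two processes

$$s^{-(j+1)/2}M_j\big(\pm\omega(s)/\sqrt s\big)=\int_0^\infty\lambda^je^{\pm\lambda\omega(s)-\lambda^2s/2}\,d\lambda,\qquad s\ge1,$$

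are martingales, and are bounded until time $\Theta$. Optional stopping gives two linear equations, from which

$$E_y[\gamma^{j+1};\ \text{up}]=\frac{M_j(z)M_j(y)-M_j(-z)M_j(-y)}{M_j(z)^2-M_j(-z)^2}.$$

The numerator vanishes at $y=-z$. Its derivative there is $K(z)$, where

$$K(x)=M_j(x)M_j'(-x)+M_j(-x)M_j'(x).$$

Integration by parts gives $M_j''=xM_j'+(j+1)M_j$, and hence $K'=xK$. Also $K(0)=2M_j(0)M_{j+1}(0)=\sqrt{2\pi}\,j!$. Therefore $K(z)=j!/\varphi(z)$.

It follows that, as $y\downarrow-z$, all moments of the measures $A\mapsto E_y[\gamma;\ \gamma\in A,\ \text{up}]/(y+z)$ on $[0,1]$ converge. These measures thus converge weakly to a nonzero measure $\nu$ with

$$\int\gamma^j\,d\nu=\frac{j!}{\varphi(z)\,\big(M_j(z)^2-M_j(-z)^2\big)}. \qquad (15)$$

By (10), $\psi_\lambda(1,y)/(y+z)\le Ce^{-\lambda z}$ for $-z<y\le0$. We may therefore divide (14) by $y+z$ and pass to the limit:

$$\int_0^\infty p=\int J(\gamma,-z)\,d\nu=\iint e^{-\mu z-\mu^2/2}\,e^{-z\mu\gamma+(\mu\gamma)^2/2}\,d\mu\,d\nu>0.$$

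Expand the last factor, with $x=\mu\gamma$, as

$$e^{-zx+x^2/2}=\varphi(z)\int_{\mathbb R}e^{x\xi-z\xi-\xi^2/2}\,d\xi=\varphi(z)\sum_{j\ge0}\frac{x^j}{j!}\big(M_j(-z)+(-1)^jM_j(z)\big).$$

By (15), the $j$th term integrates to

$$\frac{M_j(-z)\big(M_j(-z)+(-1)^jM_j(z)\big)}{M_j(z)^2-M_j(-z)^2}=\frac{\rho_j}{1-\rho_j}.$$

Each term has constant sign and (3) converges absolutely, so termwise integration is justified. ∎

## IV. THE THRESHOLD

By Lemmas 6 and 7, following the noise inside the pegs costs about $\kappa(z)(\log n)/n$ in entropy. We must also make the last term of (4) nonnegative. We do so by tilting in the direction of $\ell$, as in empirical likelihood [13]. This is a single nonrandom direction, which is why a single normal quantile suffices.

*Proof of Theorem 2 for $c>\kappa(z)$:* Theorem 1 gives $\mathrm{err}\ge\alpha$. For the upper bound, take $\eta>0$ so small that $\zeta=z-2\eta$ is positive and $\kappa(\zeta)<c$. Put

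$$\tau=\frac m{2n},\qquad\beta=(1+z)m^{-1/4}.$$

All estimates below are uniform in $F$.

We first clip $\ell$, which need not be square integrable. Choose disjoint sets $A_-,A_+\subset[0,1]$, each of measure $\sqrt m/n$, and numbers $a_-\le a_+$, such that $\ell\le a_-$ on $A_-$, $\ell\ge a_+$ on $A_+$, and $a_-\le\ell\le a_+$ elsewhere. Let $\tilde\ell$ be $\ell$ clipped to $[a_-,a_+]$, with mean $\bar\ell$ and variance $\sigma^2$. Define $g,g_*\in\mathcal H$ by

$$g'=(\tilde\ell-\bar\ell)/\sigma,\qquad g_*'=\sqrt n\,\beta\,(\mathbf 1_{A_+}-\mathbf 1_{A_-}),$$

with $g=0$ if $\sigma=0$. Since $\sigma^2\ge(\sqrt m/n)(a_\pm-\bar\ell)^2$, and $v\ge\sqrt{m/(4n)}$ on $I_\tau$, we have

$$|g'|\le\sqrt n\,m^{-1/4},\qquad\|g_*\|^2=2(1+z)^2,\qquad|g_*|\le2\beta v\ \text{ on }I_\tau. \qquad (16)$$

Now set

$$r=(\zeta+\eta)v-\zeta|g|,\qquad k=h_r+\zeta g+g_*,\qquad S(t)=t+k(t)/\sqrt n.$$

We check four things.

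*1) $S$ is a distribution function.* By Lemma 4, $\|h_r'\|_\infty\le\sqrt n\,m^{-1/4}$ except with probability $O(m^{-1/2})$. Then $|h_r'+\zeta g'|\le\sqrt n\,\beta$. Hence $|S'-1|\le2\beta\to0$, with $S'\ge1$ on $A_+$ and $S'\le1$ on $A_-$.

*2) $S\circ F$ is feasible.* On $I_\tau$ we have $|k-B|\le(z-\eta+2\beta)v$. So Lemma 2(a), with $\eta/2$ in place of $\eta$, applies with probability tending to one.

*3) $H(S)$ is small.* Taylor's formula gives

$$-H(S)=\int(S'\log S'-S'+1)\le\frac{\|k\|^2}{2n(1-2\beta)}.$$

By Lemma 5 and (16), $\|k\|\le\|h_{\zeta v}\|+O_P(1)$. By Lemmas 6 and 7, $\|h_{\zeta v}\|^2=(2\kappa(\zeta)+o_P(1))\log n$. So $H(S)\ge-c(\log n)/n$ with probability tending to one.

*4) The linear term is nonnegative.* The signs in step 1 give $(\ell-\tilde\ell)(S'-1)\ge0$. Also $\int\tilde\ell g_*'\ge0$. Therefore

$$\int\ell\,(S'-1)\ge\int\tilde\ell\,(S'-1)\ge\frac\sigma{\sqrt n}\big(\langle g,h_r\rangle+\zeta\big).$$

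By (8), the right side is negative with probability at most $1-\Phi(\zeta)$.

By Lemma 1, $H_M^\alpha\ge H(F)-c(\log n)/n$ except with probability $1-\Phi(z-2\eta)+o(1)$, uniformly in $F$. Let $\eta\downarrow0$. ∎

*Proof of Theorem 2 for $c<\kappa(z)$:* Let $F$ be uniform, so that $H(F)=0$. Take $\eta\in(0,z)$ with $\kappa(z+\eta)>c$. Put $\tau=2m/n$, $h=h_{(z+\eta)v}$ and $\theta=h'/\sqrt n$. By Lemma 4, $\|\theta\|_\infty\to0$ in probability.

Let $S(t)=t+k(t)/\sqrt n$ be the piecewise linear function attaining $H_M^\alpha$. With probability tending to one, Lemma 2(b) and (7) give $\langle h,k\rangle\ge\|h\|^2$. Apply the inequality

$$x\log x-x+1\ge\theta(x-1)-(e^\theta-1-\theta)$$

with $x=S'$, and integrate. By Lemmas 6 and 7,

$$-H_M^\alpha\ge\frac{\|h\|^2}n-e^{\|\theta\|_\infty}\frac{\|h\|^2}{2n}=\big(\kappa(z+\eta)+o_P(1)\big)\frac{\log n}n.$$

So the bound fails with probability tending to one. ∎

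### A. Performance

We compare the marginal pegs with arbitrary valid pegs, and with the two systems in [1]. The DKW pegs are $i/(n+1)\pm c_\alpha/\sqrt n$, clipped to $[0,1]$, where $c_\alpha^2=\frac12\log(2/\alpha)$. The *simultaneous beta pegs* are $l_i^{q_n},u_i^{q_n}$ for all $i$, with $q_n$ chosen so that $F$ is feasible with probability at least $1-\alpha$.

*Theorem 3:* (a) Suppose $f$ is bounded. Every sequence of peg systems with $\mathrm{err}(\delta_n)\le\alpha$ for some finite $\delta_n$ satisfies

$$H_M\ge H_M^\alpha-O_P\Big(\frac{m\log n}n\Big)=H_M^\alpha-o_P(n^{-1/2}).$$

(b) Suppose $\log f$ has bounded variation. Then $\sqrt n(H_M-H(F))$ is asymptotically normal with variance $\int\ell^2-(\int\ell)^2$ and mean $\int_{(0,1)}w\,|d\ell|$. Here $w=zv$ for the marginal pegs and $w=c_\alpha$ for the DKW pegs.

(c) If in addition $F$ is not uniform, the simultaneous beta pegs satisfy, for every $x$,

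$$\liminf_n P\big(\sqrt n(H_M-H(F))>x\big)\ge1-\alpha.$$

*Proof:* (a) Take the piecewise linear function attaining $H_M^\alpha$. Change its value at $y_i$ to $l_i^\alpha$ for $i<m$ and to $u_i^\alpha$ for $i>n-m$, and interpolate linearly. The result is nondecreasing, and by Theorem 1 it is feasible for the given system.

Each of the two altered intervals, $[0,y_m]$ and $[y_{n-m},1]$, keeps its mass $q=O(m/n)$. Its contribution to the entropy was at most $q\log(1/q)$. The new contribution is at least $-3q\log n$, because with probability tending to one all spacings exceed $n^{-3}$.

(b) Now $F$ is bi-Lipschitz, so the maximizer has the form $S\circ F$ with $S(t)=t+k(t)/\sqrt n$ Lipschitz. Integrating by parts in (4),

$$\sqrt n\big(H(S\circ F)-H(F)\big)=\sqrt n\,H(S)-\int k\,d\ell. \qquad (17)$$

Feasibility implies $|k-B|\le w+o_P(1)$ uniformly. This follows from (5) for the DKW pegs, and from Lemma 2(b) for the marginal pegs, with monotonicity covering the two ends. Since $H(S)\le0$, the quantity (17) is at most

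$$-\int B\,d\ell+\int w\,|d\ell|+o_P(1).$$

Conversely, fix a small $\eta>0$ and a smooth function $b$ with compact support in $(0,1)$ and $|b|\le w-2\eta v$. Take $\tau=m/(2n)$ and $k=h_{\eta v}+b$. By Lemmas 2, 4 and 6 and (5), $S\circ F$ is a feasible distribution function with probability tending to one, and $H(S)=O_P((\log n)/n)$. For this $S$, (17) is at least

$$-\int B\,d\ell-\int b\,d\ell-\eta\int|d\ell|-o_P(1).$$

The supremum of $-\int b\,d\ell$ over such $b$ is $\int(w-2\eta v)\,|d\ell|$. Letting $\eta\downarrow0$ matches the upper bound. Finally, $-\int B\,d\ell$ is centered normal with the stated variance.

(c) We have $q_n\to0$. Otherwise, along a subsequence, the uniform distribution would pass its own marginal pegs of some fixed level with probability at least $1-\alpha$, contradicting Theorem 2 with $c=0$. So on compact subsets of $(0,1)$, the distances from $i/n$ to the pegs are of larger order than $n^{-1/2}$.

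Let $b$ be smooth with compact support in $(0,1)$, and put $S(t)=t+b(t)/\sqrt n$. Outside an event of vanishing probability, $S\circ F$ is then feasible whenever $F$ is. Since $H(S)=O(1/n)$, the quantity (17) tends to $-\int b\,d\ell$. As $\ell$ is not constant, this can be made arbitrarily large. ∎

At 95% confidence, $zv\le0.823$ and $c_\alpha\approx1.358$. The slack of Theorem 2 is negligible on the scale $n^{-1/2}$. The marginal pegs therefore reduce the mean of the limiting excess of the DKW bound by at least 39%, at every nonuniform density in (b). The simultaneous beta pegs are narrower than the DKW pegs near the ends, but by (c) they lose the rate $n^{-1/2}$ at these densities.

## V. CONCLUSION

We have shown that the string-tightening bound does not need a confidence band. Marginal beta quantiles are necessary at every sample size, and they are asymptotically sufficient, uniformly over all distributions on the interval. The price of giving up simultaneous coverage is $\kappa(z)(\log n)/n$, with $\kappa$ given by (3).

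If the level of the pegs increases to $\alpha$ slowly enough, Theorem 2 gives error at most $\alpha$ for every distribution and every $n$ beyond a threshold that does not depend on the distribution. We have not made this threshold explicit, so at a given small sample size the guarantee of [1] is still the one to use. We also have not determined whether the $m$ outermost pairs of pegs can be restored.
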